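\documentclass[a4paper,12pt]{amsart}
\usepackage[hmarginratio={1:1},vmarginratio={1:1},textwidth=420pt]{geometry}
\usepackage[T1]{fontenc}
\usepackage{amsmath,amssymb,amsthm}
\usepackage{tikz}
\usepackage{hyperref}

\let\leq\leqslant
\let\geq\geqslant

\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}

\begin{document}

\title[On-line coloring of intervals with bandwidth]{A simple lower bound for the on-line coloring of intervals with bandwidth}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{abstract}
Mikos proved that every deterministic on-line algorithm for coloring intervals with bandwidth has asymptotic competitive ratio at least $4.1626$.
That constant comes from a large numerical computation.
We give a short proof that needs no computation, uses only two bandwidths in each instance, and yields the stronger bound $4.2$.
\end{abstract}

\maketitle

\section{Introduction}

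We view \emph{on-line coloring of intervals with bandwidth} as a game between Presenter and Algorithm.
Presenter reveals closed intervals of the real line one at a time, each with a \emph{bandwidth} in $[0,1]$.
Algorithm must give each interval a permanent color before it sees the next one.
At every point of the line, the intervals of any one color may have total bandwidth at most $1$.
A set of intervals is \emph{$k$-colorable} if this constraint can be met off-line with $k$ colors.

All algorithms in this paper are deterministic.
For an algorithm $A$, let $A(k)$ be the supremum of the number of colors that $A$ uses on inputs whose off-line optimum is $k$.
The \emph{asymptotic competitive ratio} of $A$ is $\liminf_{k\to\infty}A(k)/k$.
A lower bound on this quantity also holds for the variant defined with $\limsup$.

\subsection{Previous work}

When all bandwidths equal $1$, the best ratio is $3$, by results of Kierstead and Trotter~\cite{KT} and of Chrobak and \'Slusarek~\cite{CS}.
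Adamy and Erlebach~\cite{AE} introduced the problem with arbitrary bandwidths, for which a $10$-competitive algorithm is known~\cite{AFLN,N}.
Epstein and Levy~\cite{ELpacking} proved a lower bound of $24/7$.
Mikos~\cite{M} raised it to $4.1626$, and we know of no later improvement or simplification.
(The same paper has a separate result on unit intervals. Its proof is already short, and we do not revisit it.)

The strategy of Mikos has two phases.
The first collects intervals of many different colors over a common region, at a small off-line cost.
The second plays the Kierstead--Trotter strategy in that region with bandwidth $1$, so that none of the collected colors can be reused.
On a $k$-colorable input, one clique of thin intervals collects $k$ colors, which gives the ratio $4$.
To go further, Mikos plays a sequence of cliques with increasing bandwidths $j/k$, where $j$ runs through divisors of $k$.
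The analysis balances the colors gained against a growing off-line cost, shows that the strategy can be scaled, and evaluates a recurrence numerically.
The smallest $k$ reported to reach $4.1626$ has fifteen digits.

\subsection{Our result}

We prove a lower bound of $21/5=4.2$.
We keep the two-phase plan of~\cite{M}, with its marked intervals and nested regions, and replace the first phase.
In our first phase all intervals have the same small bandwidth, and each sticks out beyond the earlier intervals of its subphase.
Whenever Algorithm uses a new color, Presenter starts again inside the part that sticks out.
This collects about $6k/5$ colors at the off-line cost of a single color.

New colors are forced by a game with just two colors (Lemma~\ref{lem:redblue}).
Its three steps, including the bisection in the second step, are adapted from the lower bound of $3/2$ for unit intervals due to Epstein and Levy~\cite{ELvariants}; see also~\cite[Section~3]{CGJMP}.
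Antoniadis et al.~\cite{AHLMS} use bisection in a similar way to unbalance an on-line coloring of intervals.

As in~\cite{M}, the classical bound for bandwidth $1$ is used as a black box.
The only other fact we need is that intervals covering each point at most $d$ times can be split into $d$ classes of pairwise disjoint intervals, by coloring greedily from left to right.

\section{Interval coloring}

A \emph{window} is a nonempty open interval.
Presenter can play any strategy below inside any window $W$, by applying an increasing bijection from $\mathbb{R}$ to $W$.
We begin with the classical bound.

\begin{theorem}[Kierstead, Trotter~\cite{KT}; Chrobak, \'Slusarek~\cite{CS}]\label{thm:KT}
For every integer $\omega\geq1$, Presenter can force Algorithm to use at least $3\omega-2$ colors on an $\omega$-colorable set of intervals of bandwidth $1$.
\end{theorem}

In the \emph{red--blue game}, Presenter reveals intervals without bandwidths, and an opponent immediately declares each of them red or blue, with no constraints.

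\begin{lemma}\label{lem:redblue}
For every integer $n\geq1$, Presenter has a finite strategy in the red--blue game such that:
\begin{enumerate}
\item[(a)] each interval contains a window disjoint from all earlier intervals;
\item[(b)] each point lies in at most $5n$ intervals;
\item[(c)] at the end, some point lies in $3n$ red intervals or in $3n$ blue intervals.
\end{enumerate}
\end{lemma}

\begin{proof}
The strategy has three steps; see Figure~\ref{fig:steps}.

\emph{Step 1.}
Present $[-i,0]$ for $i=1,\ldots,2n$.
By symmetry, assume that at least $n$ of these intervals are red.

\emph{Step 2.}
Start with $l=0$ and $r=1$.
For $i=1,2,\ldots$, put $p=(l+r)/2$ and present $[p,i+1]$.
If it is blue, set $l=p$; if it is red, set $r=p$.
All these intervals contain the point $1$, so if $3n$ of them become red, then (c) holds and Presenter ends the game.
Otherwise, end the step as soon as $2n$ of them are blue.
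In both cases the step has fewer than $5n$ intervals.
The blue ones begin in $(0,l]$, and the red ones begin at or after $r>l$.

\emph{Step 3.}
Present $[-i,l]$ for $i=2n+1,\ldots,5n$.
Among these $3n$ intervals, at least $2n$ are red or at least $n$ are blue.
In the first case, the point $0$ lies in $n+2n$ red intervals.
In the second, the point $l$ lies in $2n+n$ blue intervals.
This proves (c).

Each interval reaches farther left or farther right than all earlier ones, which gives (a).
For (b), a point $x\leq0$ lies only in intervals of Steps 1 and 3.
A point $0<x\leq l$ lies only in blue intervals of Step 2 and in intervals of Step 3.
A point $x>l$ lies only in intervals of Step 2.
Each of these three families has at most $5n$ members.
\end{proof}

\begin{figure}[ht]
\centering
\begin{tikzpicture}[x=0.2cm,y=0.23cm,font=\small]
\draw[thick] (12,3) node[left]{red} -- (20,3);
\draw[thick] (9,5) node[left]{blue} -- (20,5);
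\draw[thick] (24,3) -- (45,3) node[right]{blue};
\draw[thick] (27,5) -- (51,5) node[right]{blue};
\draw[thick] (30,8) -- (48,8) node[right]{red};
\draw[thick] (33,10) -- (42,10) node[right]{red};
\draw[thick] (6,8) -- (27,8);
\draw[thick] (3,10) -- (27,10);
\draw[thick] (0,12) -- (27,12);
\draw[dotted] (20,13) -- (20,1) node[below]{$0$};
\draw[dotted] (27,13) -- (27,1) node[below]{$l$};
\draw[dotted] (38,13) -- (38,1) node[below]{$1$};
\node at (-5,4) {Step 1};
\node at (-5,10) {Step 3};
\node at (45,13) {Step 2};
\end{tikzpicture}
\caption{A play of the red--blue game for $n=1$, not to scale.}
\label{fig:steps}
\end{figure}

We now return to intervals with bandwidth.

\begin{theorem}\label{thm:strategy}
For every integer $t\geq1$, Presenter can force Algorithm to use at least $21t-2$ colors on a $(5t+1)$-colorable set of intervals, each of bandwidth $\frac{1}{6t}$ or~$1$.
\end{theorem}

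\begin{proof}
Let $N=6t$ and $n=tN$.

\emph{Marking phase.}
All intervals of this phase have bandwidth $1/N$.
There are $N$ subphases, and each of them \emph{marks} one interval.
Presenter keeps a window $W$, initially $(0,1)$, such that between subphases:
\begin{enumerate}
\item[(i)] the marked intervals have distinct colors, and all of them contain $W$;
\item[(ii)] the unmarked intervals avoid $W$, and cover each point at most $5n$ times.
\end{enumerate}

At the start of a subphase there are fewer than $6t$ marked intervals.
Split their colors into a red group and a blue group, each of size at most $3t$.
Presenter plays the strategy of Lemma~\ref{lem:redblue} inside $W$, treating each interval as red or blue according to the group of its color.
The play is interrupted as soon as some interval $I$ receives a color outside both groups.

This must happen.
Otherwise, by (c), some point of $W$ lies in $3n=3tN$ intervals of this subphase whose colors are in one group.
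At least $N$ of them share a color.
By (i), the marked interval of that color contains the same point, so the color has total bandwidth at least $(N+1)/N>1$ there, a contradiction.

Presenter marks $I$ and, using (a), replaces $W$ by a window inside $I$ that avoids the other intervals of this subphase.
Then (i) still holds.
So does (ii): the new unmarked intervals satisfy (b) and lie inside the old window, which the older unmarked intervals avoid.

\emph{Final phase.}
Inside the last window $W$, Presenter plays the strategy of Theorem~\ref{thm:KT} with $\omega=5t$.
These intervals have bandwidth $1$, so by (i) none of them can receive the color of a marked interval.
Hence Algorithm uses at least $6t+(15t-2)=21t-2$ colors.

\emph{Off-line coloring.}
By (ii), the unmarked intervals of the marking phase split into $5n=5tN$ classes of pairwise disjoint intervals.
Any $N$ classes can share a color, so $5t$ colors suffice for these intervals.
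They all avoid $W$, so the same $5t$ colors can be used again for the final phase.
The $N$ marked intervals have total bandwidth $1$ and take one more color.
\end{proof}

\begin{theorem}\label{thm:main}
Every deterministic on-line algorithm for coloring intervals with bandwidth has asymptotic competitive ratio at least $21/5=4.2$, and in particular at least $4.1626$.
\end{theorem}

\begin{proof}
Given $k\geq6$, play the strategy of Theorem~\ref{thm:strategy} with $t=\lfloor(k-1)/5\rfloor\geq k/5-1$.
Then present $k$ copies of an interval of bandwidth $1$ that is disjoint from all earlier intervals, so that the optimum is exactly $k$.
This shows that $A(k)\geq\frac{21}{5}k-23$ for every algorithm $A$ and every $k\geq6$.
\end{proof}

\end{document}
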